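\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\c{{\mathfrak{c}}}
\def\s{{\mathfrak{s}}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\def\wxji{{\widetilde x_j}^{\;i}}
\def\sprod#1#2{\left\langle #1,#2\right\rangle}

\begin{document}

\title{The consensus value in the Hegselmann-Krause model with finite speed of information propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the consensus in the Hegselmann-Krause model with propagation speed $\c$ can lie from the mean of the initial opinions. Let the influence function $\psi$ be positive, nonincreasing and Lipschitz continuous, with speed limit $\s=\sup r\psi(r)<\c$. The answer is governed by $\kappa=(\s/\c)\sup r|\psi'(r)|/\psi(r)$. We prove that the deviation is at most an absolute constant times $\min\{\kappa,1\}$ times the initial diameter, for any number of agents and in any dimension. This order is optimal for all values of $\s/\c$ and $\kappa$. On the line, for $\c\geq2\s$, large $\kappa$ and at least $\kappa$ agents, we also find how large a minority must be to move an otherwise unanimous group by a sixth of the initial diameter. In the worst case over influence functions and initial data, the critical proportion is of order $\kappa^{-1}\ln\kappa$.
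\end{abstract}

\section{Introduction}\label{sec:Intro}

This paper concerns the version of the Hegselmann-Krause model \cite{HK}, proposed by Haskovec \cite{Has}, in which signals travel with a finite speed $\c>0$. There are $N\geq2$ agents with opinions $x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$. The signal of agent $j$ that reaches agent $i$ at time $t$ has age $\tau_{ij}(t)$, determined by
\begin{equation}\label{eq:tau}
 \c\,\tau_{ij}(t)=|x_j(t-\tau_{ij}(t))-x_i(t)|.
\end{equation}
Writing $\wxji:=x_j(t-\tau_{ij}(t))$ for the opinion it carries, the agents obey
\begin{equation}\label{eq:HK}
 \dot x_i=\frac1{N-1}\sum_{j=1}^N\psi(|\wxji-x_i|)\,(\wxji-x_i),\qquad t>0,\quad i\in[N].
\end{equation}
Throughout, the influence function $\psi:[0,\infty)\to(0,1]$ is nonincreasing and Lipschitz continuous, with $\psi(0)=1$ and
\[
 \s:=\sup_{r>0}r\psi(r)<\c .
\]
The initial datum consists of $N$ arbitrary $\s$-Lipschitz paths on $(-\infty,0]$. By \cite{Has}, the system \eqref{eq:tau}--\eqref{eq:HK} then has a unique global solution, which is $\s$-Lipschitz on $\R$ and $C^1$ on $[0,\infty)$.

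Our results involve one more characteristic of $\psi$, its \emph{steepness} $K$. We set
\begin{equation}\label{def:kappa}
 K:=\operatorname*{ess\,sup}_{r>0}\frac{r|\psi'(r)|}{\psi(r)},\qquad
 \beta:=\frac{\s}{\c},\qquad \kappa:=K\beta,
\end{equation}
and assume $K<\infty$. Integration gives
\begin{equation}\label{steep}
 (r/r')^K\psi(r)\leq\psi(r')\leq\psi(r)\qquad\mbox{for }0<r\leq r'.
\end{equation}
Since $r\psi(r)$ is bounded, it follows that $K\geq1$, and hence $\beta\leq\kappa$. For instance, both $(1+r^2)^{-K/2}$ and
\[
 \psi_K(r):=\min\{1,r^{-K}\}
\]
have steepness $K$. The function $\psi_K$, for which $\s=1$, will serve for all our examples.

\section{The consensus value}\label{sec:Main}

Let
\[
 d_x:=\max_{i,j\in[N]}|x_i-x_j|,\qquad
 \bar x:=\frac1N\sum_{i}x_i,\qquad
 G:=\frac1{N(N-1)}\sum_{i,j}|x_i-x_j|
\]
be the diameter, the mean opinion and the mean distance, so that $G\leq d_x$. Haskovec and Rodriguez Cartabia \cite[Theorem 1 and its proof]{HRC} showed that $d_x(t)$ tends to zero exponentially fast along every solution. The velocities are therefore integrable (see Lemma \ref{lem:basic}(a)), and all agents converge to one point $x_\infty$. Which point is it? With instantaneous communication the interactions cancel in pairs, and $x_\infty=\bar x(0)$. One might expect this to remain nearly true whenever the agents are much slower than their signals. We show that the quantity which has to be small is $\kappa$, and that smallness of $\s/\c$ is not enough.

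For linear networks with constant delays, the consensus value can be computed from the initial datum; see, e.g., \cite{Atay}. For the nonlinear model with prescribed delay, \cite{Direct,CP} prove consensus without smallness assumptions on the delay, and their subject is the decay of the diameter. For \eqref{eq:tau}--\eqref{eq:HK}, it was noted in \cite{Has} that the mean is not conserved, and $x_\infty$ was described as an emergent property. That paper confines the solution to a ball containing the relevant part of the initial paths or, if $d=1$, to the initial interval. One can also integrate the decay estimate of \cite{HRC}, but the resulting bound on $|x_\infty-\bar x(0)|$ deteriorates as the minimum of $\psi$ over the occurring distances becomes small. We are not aware of earlier estimates that improve with $\c$ uniformly in the configuration, nor of any lower bounds.

\begin{theorem}\label{thm:mean}
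Under the assumptions of Section \ref{sec:Intro}, for all $N\geq2$ and $d\geq1$, every solution of \eqref{eq:tau}--\eqref{eq:HK} satisfies
\begin{equation}\label{main1}
 |x_\infty-\bar x(0)|\leq\min\{200\kappa,2\}\,d_x(0).
\end{equation}
If $\kappa\leq1/100$, then moreover
\begin{equation}\label{main2}
 \int_0^\infty|\dot{\bar x}(t)|\,\d t\leq50\,\kappa\,G(0).
\end{equation}
\end{theorem}

For large $\kappa$ we ask how many dissenters it takes to move a unanimous majority. Without delay, a minority of proportion $\eps$ moves it by at most $\eps\,d_x(0)$.

\begin{theorem}\label{thm:minority}
Let $d=1$, and let the assumptions of Section \ref{sec:Intro} hold with $\c\geq2\s$.
\begin{itemize}
\item[(i)] If $\eps\leq1/2$ and $x_i(0)=x_*$ for all but at most $\eps N$ agents, then
\[
 |x_\infty-x_*|\leq28\,\eps\,e^{200\kappa\eps}\,d_x(0).
\]
\item[(ii)] Let $\psi=\psi_K$, $\kappa\geq10^5$, $N\geq\kappa$ and $\eps=42\kappa^{-1}\ln\kappa$. Then there is an initial datum with $x_i(0)=x_*$ for all but at most $\eps N$ agents, such that
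\[
 |x_\infty-x_*|\geq\tfrac16\,d_x(0)>0.
\]
\end{itemize}
\end{theorem}

For $\eps\leq(400\kappa)^{-1}\ln\kappa$, the bound in (i) is at most $\kappa^{-1/2}\ln\kappa\cdot d_x(0)$. The critical proportion on the line is thus of order $\kappa^{-1}\ln\kappa$, however small $\s/\c$ may be. The members of the minority follow the same rule as everybody else. Their influence comes from the fact that, when two groups move in the same direction, the follower sees the leader closer than it is, while the leader sees the follower farther than it is. If $\psi$ drops steeply between these two distances, the leader tows the follower and feels almost no pull in return.

The same mechanism shows that \eqref{main1} has the optimal order in the whole range of parameters.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $\gamma>0$ such that, for all $K\geq1$ and $\c>1$, the system with $\psi=\psi_K$ and $d=1$ has a solution with $N\leq201$ and
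\[
 |x_\infty-\bar x(0)|\geq\gamma\min\{\kappa,1\}\,d_x(0)>0.
\]
\end{theorem}

The lower bounds are worst-case statements. In the datum of Theorem \ref{thm:minority}(ii), all agents move with a common velocity of order $\eps$ for $t\leq0$, and one distance is tuned by a shooting argument. We do not claim that such data are typical. The examples embed in every dimension, whereas we prove Theorem \ref{thm:minority}(i) only for $d=1$. The numerical constants are not optimized.

\section{Notation and preliminaries}\label{sec:Prel}

We write $F(z):=\psi(|z|)z$ and $f(r):=r\psi(r)$, and
\[
 r_{ij}:=|\wxji-x_i|=\c\tau_{ij},\qquad a_{ij}:=f(r_{ij})\leq\s,\qquad d_{ij}:=|x_i(0)-x_j(0)|.
\]
Relation \eqref{eq:tau} defines $\tau_{ij}$, $r_{ij}$ and $a_{ij}$ for negative times as well. The norm of $L^2(0,\infty)$ is denoted by $\|\cdot\|$. For $u\geq0$ we shall use the one-sided maximal inequality of Hardy and Littlewood \cite{HL},
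\begin{equation}\label{HL}
 \|\M u\|\leq2\|u\|,\qquad\mbox{where }\ \M u(t):=\sup_{0\leq t'<t}\frac1{t-t'}\int_{t'}^tu .
\end{equation}
The first lemma collects elementary facts, most of which appear in some form in \cite{Has}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] We have $(1-\beta)r_{ij}\leq|x_j-x_i|\leq(1+\beta)r_{ij}$. If $d=1$, then $\wxji-x_i$ has the sign of $x_j-x_i$.
\item[(b)] If $0\leq t\leq\tau_{ij}(t)$, then $t\leq d_{ij}/(\c-\s)$.
\item[(c)] Agents that coincide at $t=0$ coincide for all $t\geq0$, and other agents do not meet at any $t\geq0$. On bounded time intervals, the solution and the delays depend continuously on the initial datum in the uniform norm.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (a) follows from $|\wxji-x_j|\leq\s\tau_{ij}=\beta r_{ij}$. In the situation of (b), the triangle inequality gives $\c\tau_{ij}\leq\s t+d_{ij}+\s(\tau_{ij}-t)$, so $t\leq\tau_{ij}\leq d_{ij}/(\c-\s)$.

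For (c), let $y,y'$ be $\s$-Lipschitz paths, and let $\c\tau=|y(t-\tau)-\xi|$ and $\c\tau'=|y'(t-\tau')-\xi'|$. Then
\[
 (\c-\s)|\tau-\tau'|\leq|\xi-\xi'|+\sup_{(-\infty,t]}|y-y'|.
\]
Since $F$ is Lipschitz continuous, $F(y(t-\tau)-\xi)$ is a Lipschitz function of $(\xi,y)$. Gr\"onwall's inequality gives the continuous dependence. Moreover, for a fixed solution, all agents solve one and the same equation $\dot\xi=W(t,\xi)$, with $W$ Lipschitz in $\xi$. Uniqueness for this equation gives the remaining claim.
\end{proof}

By (a) we have $a_{ij}\leq d_x/(1-\beta)$. The exponential decay of $d_x$ and \eqref{HL} therefore make all integrals over $(0,\infty)$ below finite.

Next we adapt the radius bound of \cite{Has} so that it involves only the opinions at $t=0$ and stays uniform as $\s\to\c$.

\begin{lemma}\label{lem:ball}
If $|x_i(0)-p|\leq R$ for all $i\in[N]$, then $|x_i(t)-p|\leq2R$ for all $i\in[N]$ and $t\geq0$.
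\end{lemma}

\begin{proof}
Let $p=0$ and $\delta>0$. Suppose that there is a first time $t>0$ at which $|x_i(t)|=2R+\delta(1+t)$ for some $i$. Then $\frac{\d}{\d t}|x_i|\geq\delta$ at that time. Fix $j$ and put $y:=\wxji$. If $\tau_{ij}\leq t$, then $|y|\leq|x_i|$. Otherwise
\[
 |x_i|+|y|\leq R+\s t+R+\s(\tau_{ij}-t)\leq2R+|y-x_i|,
\]
so that $|y|\leq|y-x_i|$. In both cases
\[
 2\sprod{y-x_i}{x_i}=|y|^2-|x_i|^2-|y-x_i|^2\leq0.
\]
Hence $\frac{\d}{\d t}|x_i|\leq0$ by \eqref{eq:HK}, a contradiction. It remains to let $\delta\to0$.
\end{proof}

On the line we compare $a_{ij}$ with $a_{ji}$ by following a signal and its echo. The next lemma contains the classical Doppler and radar relations. The first of them is also used, for the Cucker-Smale model, in \cite{Doppler}.

\begin{lemma}\label{lem:echo}
Let $d=1$ and let $x_j-x_i$ have constant sign $\eta\in\{-1,1\}$ on an interval $J$. For $t\in J$ put $\sigma=\sigma(t):=t-\tau_{ij}(t)$. Then $\sigma$ is increasing and bi-Lipschitz, and
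\begin{equation}\label{doppler}
 \c\sigma+\eta x_j(\sigma)=\c t+\eta x_i(t),\qquad
 \dot\sigma=\frac{\c+\eta\dot x_i(t)}{\c+\eta\dot x_j(\sigma)},
\end{equation}
the latter for right derivatives, wherever those of $x_i$ and $x_j$ exist. If also $\sigma\in J$, then
\begin{equation}\label{radar}
 r_{ji}(\sigma)=\frac{\c+v}{\c-v}\,r_{ij}(t),
\end{equation}
where $v$ is the average of $\eta\dot x_i$ over $[\sigma-\tau_{ji}(\sigma),t]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(a), $\c(t-\sigma)=r_{ij}(t)=\eta(x_j(\sigma)-x_i(t))$. The maps $t\mapsto\c t+\eta x_k(t)$ are increasing and bi-Lipschitz, which gives the first claims. With $\sigma':=\sigma-\tau_{ji}(\sigma)$ we likewise have $r_{ji}(\sigma)=\eta(x_j(\sigma)-x_i(\sigma'))$. Thus
\[
 r_{ji}(\sigma)-r_{ij}(t)=v(t-\sigma')=\frac v\c\bigl(r_{ji}(\sigma)+r_{ij}(t)\bigr),
\]
which is \eqref{radar}.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}\label{sec:Mean}

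We compare the velocities with their instantaneous counterparts. Put $f_{ij}:=f(|x_i-x_j|)=f_{ji}$ and
\[
 V_i:=\frac1{N-1}\sum_jF(x_j-x_i),\qquad u_i:=\frac1{N-1}\sum_jf_{ij},\qquad E_i:=\dot x_i-V_i .
\]
We shall see that the total error is quadratic in the $u_i$, and that the same quadratic quantity is dissipated by $G$. In this way no lower bound on $\psi$ and no rate of convergence enters the constants. For $d=1$, $G$ is Gini's mean difference, which is a known Lyapunov functional for exchange models; see \cite{Cao} and the references there.

Let $n_{ik}:=(x_i-x_k)/|x_i-x_k|$, with $n_{ik}:=0$ if $x_i=x_k$, and let $g_i:=\frac1{N-1}\sum_kn_{ik}$. Then $|g_i|\leq1$ and, in view of Lemma \ref{lem:basic}(c),
\begin{equation}\label{dotG}
 \dot G=\frac2N\sum_i\sprod{g_i}{\dot x_i}.
\end{equation}

\begin{lemma}\label{lem:diss}
For any points $x_1,\dots,x_N\in\R^d$ we have
\[
 2\sum_i\sprod{g_i}{V_i}\leq-\frac1{4\s}\sum_iu_i^2.
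\]
\end{lemma}

\begin{proof}
We first note that
\[
 \sprod{n_{ik}-n_{jk}}{x_i-x_j}\geq\tfrac12|x_i-x_j|\,|n_{ik}-n_{jk}|^2.
\]
Indeed, if $x_k\notin\{x_i,x_j\}$, the left-hand side equals $\frac12(|x_i-x_k|+|x_j-x_k|)|n_{ik}-n_{jk}|^2$. Otherwise it equals $|x_i-x_j|$, and $|n_{ik}-n_{jk}|\leq1$. Symmetrizing in $i,j$ and using $f_{ik}\leq\s$, we obtain
\begin{align*}
 S:=-2(N-1)^2\sum_i\sprod{g_i}{V_i}
 &=\sum_{i,j,k}\psi(|x_i-x_j|)\sprod{n_{ik}-n_{jk}}{x_i-x_j}\\
 &\geq\frac1{2\s}\sum_{i,j,k}f_{ij}f_{ik}\,|n_{ik}-n_{jk}|^2.
\end{align*}
Now we symmetrize in $j,k$. Since $n_{kj}=-n_{jk}$,
\begin{align*}
 S&\geq\frac1{4\s}\sum_{i,j,k}f_{ij}f_{ik}\left(|n_{ik}-n_{jk}|^2+|n_{ij}+n_{jk}|^2\right)\\
 &\geq\frac1{8\s}\sum_{i,j,k}f_{ij}f_{ik}\,|n_{ij}+n_{ik}|^2
 =\frac1{4\s}\sum_i\Bigl[\Bigl(\sum_jf_{ij}\Bigr)^2+\Bigl|\sum_jf_{ij}n_{ij}\Bigr|^2\Bigr],
\end{align*}
where we used that $|n_{ij}|=1$ whenever $f_{ij}\neq0$. Dropping the last square gives the claim.
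\end{proof}

We denote
\[
 U:=\frac1N\sum_i\|u_i\|^2,\qquad \mathcal E:=\frac1N\sum_i\int_0^\infty|E_i|\,\d t .
\]

\begin{lemma}\label{lem:error}
If $\kappa\leq1/100$, then $\mathcal E\leq6.18\,\kappa\,U/\s+0.04\,\kappa\,G(0)$.
\end{lemma}

\begin{proof}
Pairs with $x_i=x_j$ do not contribute to $E_i$. For the other pairs put $z:=x_j-x_i$, $\tilde z:=\wxji-x_i$ and
\[
 \theta=\theta_{ij}:=\frac{|\tilde z-z|}{|\tilde z|}=\frac{|x_j(t)-x_j(t-\tau_{ij})|}{\c\tau_{ij}}\leq\beta .
\]
By \eqref{steep}, the ratio $\psi(|\tilde z|)/\psi(|z|)$ lies between $(1-\theta)^K$ and $(1+\theta)^K$. As $K\theta\leq1/100$, it differs from $1$ by at most $1.01K\theta$. Since $|\tilde z|\leq|z|/0.99$ and $K\geq1$,
\[
 |F(\tilde z)-F(z)|\leq\psi(|z|)\,|\tilde z|\,(\theta+1.01K\theta)\leq3K\theta f_{ij}.
\]
Consequently,
\begin{equation}\label{Ei}
 |E_i|\leq\frac{3K}{N-1}\sum_jf_{ij}\theta_{ij}\leq3\kappa u_i,\qquad|\dot x_i|\leq1.03\,u_i.
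\end{equation}
For $t>d_{ij}/(\c-\s)$, Lemma \ref{lem:basic}(b) gives $t-\tau_{ij}>0$, so that $\theta_{ij}\leq1.03\,\M u_j(t)/\c$. This bound does not depend on $i$. For smaller $t$ we use $f_{ij}\theta_{ij}\leq\s\beta$. Summing the first inequality of \eqref{Ei} over $i$, and using $f_{ij}=f_{ji}$, we find
\[
 \mathcal E\leq\frac{3.09K}{\c N}\sum_j\int_0^\infty u_j\,\M u_j\,\d t+\frac{3\kappa\beta}{1-\beta}\,G(0).
\]
The claim follows from the Cauchy-Schwarz inequality, \eqref{HL} and $\beta\leq1/100$.
\end{proof}

Let now $\kappa\leq1/100$. Integrating \eqref{dotG} and applying Lemma \ref{lem:diss} gives $U\leq4\s(G(0)+2\mathcal E)$. Lemma \ref{lem:error} then yields
\[
 \mathcal E\leq24.72\,\kappa\,(G(0)+2\mathcal E)+0.04\,\kappa\,G(0)\leq25\,\kappa\,G(0)+\tfrac12\mathcal E,
\]
that is, $\mathcal E\leq50\kappa G(0)$. Since $\sum_iV_i=0$, we have $\dot{\bar x}=\frac1N\sum_iE_i$. This proves \eqref{main2}, and \eqref{main1} for $\kappa\leq1/100$. For $\kappa>1/100$, \eqref{main1} follows from Lemma \ref{lem:ball} with $p=\bar x(0)$ and $R=d_x(0)$. \qed

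\section{Proof of Theorem \ref{thm:minority}}\label{sec:Minority}

From now on $d=1$. We write $i\prec j$ if $x_i(0)<x_j(0)$. By Lemma \ref{lem:basic}, this order persists and
\[
 \dot x_i=u_i^+-u_i^-,\qquad u_i^+:=\frac1{N-1}\sum_{j\succ i}a_{ij},\qquad u_i^-:=\frac1{N-1}\sum_{j\prec i}a_{ij}.
\]
For large $\kappa$ the errors can no longer be absorbed by $G$. We replace the mean by a weighted mean, with weights
\[
 w_i:=\exp(\ell_i-100\kappa\rho_i),\qquad
 \ell_i:=\frac{\#\{j:j\prec i\}}{N-1},\qquad\rho_i:=\frac{\#\{j:j\succ i\}}{N-1}.
\]
Weights that are exponential in the rank were used for undelayed cut-balanced systems by Hendrickx and Tsitsiklis \cite{HT}. Theirs change by a fixed factor from one agent to the next, whereas the range of ours does not depend on $N$.

\begin{lemma}\label{lem:weights}
If $\beta\leq1/2$, then
\[
 \sum_iw_i\,(x_\infty-x_i(0))\leq\frac4{N-1}\sum_{i\prec j}w_jd_{ij}.
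\]
\end{lemma}

\begin{proof}
Fix $i\prec j$ and apply Lemma \ref{lem:echo} with $J=[0,\infty)$ and $\eta=1$. Define $\sigma_0>0$ by $\sigma_0=\tau_{ji}(\sigma_0)$, and $t_0$ by $\sigma(t_0)=\sigma_0$. Lemma \ref{lem:basic}(b) gives $\s\sigma_0\leq d_{ij}$, and \eqref{radar} gives $t_0-\sigma_0\leq3\sigma_0$. Hence $\s t_0\leq4d_{ij}$.

For $t\geq t_0$, the average in \eqref{radar} is taken over nonnegative times, so that $-\M u_i^-(t)\leq v\leq\M u_i^+(t)$. As $|v|\leq\c/2$, we have $|\ln\frac{\c+v}{\c-v}|\leq3|v|/\c$. By \eqref{steep}, $f(r')\geq(r/r')^Kf(r)$ for $r'\geq r$, and $f(r')\geq(r'/r)f(r)$ for $r'\leq r$. Finally, $1+\dot x_i/\c\geq\exp(-2u_i^-/\c)$. Altogether,
\[
 a_{ji}(\sigma(t))\Bigl(1+\frac{\dot x_i(t)}\c\Bigr)\geq a_{ij}(t)\,e^{-\Theta_i(t)},\qquad
 \Theta_i:=\frac{3K\M u_i^++3\M u_i^-+2u_i^-}{\c}.
\]
We integrate over $t\geq t_0$ and change variables by \eqref{doppler}. On $[0,t_0]$ we use $a_{ij}\leq\s$. This gives
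\[
 \int_0^\infty a_{ij}\,e^{-\Theta_i}\,\d t\leq4d_{ij}+\int_0^\infty a_{ji}\Bigl(1+\frac{u_j^+}\c\Bigr)\d t .
\]
We multiply by $w_ie^{100\kappa(\rho_i-\rho_j)}=w_je^{-(\ell_j-\ell_i)}$. Using $e^y\geq1+y$ on the left, and $e^{-y}\leq1-y/2$ for $y\in[0,1]$ on the right, we get
\begin{align}
 \int_0^\infty(w_ia_{ij}-w_ja_{ji})\,\d t\leq4w_jd_{ij}
 &+w_i\int_0^\infty a_{ij}\bigl(\Theta_i-100\kappa(\rho_i-\rho_j)\bigr)\d t\nonumber\\
 &+w_j\int_0^\infty a_{ji}\Bigl(\frac{u_j^+}\c-\frac{\ell_j-\ell_i}2\Bigr)\d t.\label{pair}
\end{align}
There are $(N-1)(\rho_i-\rho_j)$ indices $k$ with $x_i<x_k\leq x_j$. Therefore
\[
 (u_i^+)^2\leq\frac2{(N-1)^2}\sum_{j\succ i}a_{ij}\sum_{k:\,x_i<x_k\leq x_j}a_{ik}
 \leq\frac{2\s}{N-1}\sum_{j\succ i}a_{ij}(\rho_i-\rho_j).
\]
In the same way, $(u_j^-)^2\leq\frac{2\s}{N-1}\sum_{i\prec j}a_{ji}(\ell_j-\ell_i)$ for each $j$.

We now sum \eqref{pair} over all pairs $i\prec j$ and divide by $N-1$. The left-hand side becomes $\sum_iw_i(x_\infty-x_i(0))$. The integrals on the right contribute at most $\sum_iw_iQ_i$, where
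\[
 Q_i:=\int_0^\infty\Bigl(u_i^+\Theta_i+\frac{u_i^+u_i^-}\c-\frac{50\kappa}\s(u_i^+)^2-\frac1{4\s}(u_i^-)^2\Bigr)\d t .
\]
With $X:=\|u_i^+\|$ and $Y:=\|u_i^-\|$, inequality \eqref{HL} gives
\[
 \s Q_i\leq6\kappa X^2+9\beta XY-50\kappa X^2-\tfrac14Y^2\leq(81\beta^2-44\kappa)X^2\leq0,
\]
because $\beta^2\leq\kappa/2$.
\end{proof}

To prove part (i), let $x_*=0$. All weights are at most $e$. An agent starting at $0$ has $\rho_i\leq\eps N/(N-1)\leq2\eps$, and there are at least $N/2$ such agents. Hence $\sum_iw_i\geq\frac N2e^{-200\kappa\eps}$. Every pair $i\prec j$ contains an agent that does not start at $0$, so there are at most $\eps N(N-1)$ such pairs. Lemma \ref{lem:weights} yields
\[
 x_\infty\sum_iw_i\leq e\,\eps N\,d_x(0)+4e\,\eps N\,d_x(0).
\]
Since $10e<28$, this is the required upper bound on $x_\infty$. The lower bound follows by the reflection $x\mapsto-x$.

For part (ii), let $\psi=\psi_K$, so that $f(r)=\min\{r,r^{1-K}\}$ and $\kappa=K/\c$. We place groups of $N-2n\geq1$, $n$ and $n$ coinciding agents at positions $A<B<C$, and use these letters also as indices. With
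\[
 m:=\frac n{N-1},\qquad\mu:=\frac{N-2n}{N-1},\qquad q:=e^{-\kappa m/20},
\]
the system reads
\begin{equation}\label{ABC}
 \dot A=m\,(a_{AB}+a_{AC}),\qquad\dot B=m\,a_{BC}-\mu\,a_{BA},\qquad\dot C=-m\,a_{CB}-\mu\,a_{CA}.
\end{equation}
In the following solution, $B$ tows $A$ while approaching $C$.

\begin{lemma}\label{lem:tow}
Let $K\geq500$, $\c\geq200m$ and $\mu q\leq m/100$, and put $T:=1/m$. Then \eqref{ABC} has a solution, with all agents moving at velocity $m/2$ for $t\leq0$, such that $A(T)-A(0)\geq1/3$ and, on $[0,T]$,
\begin{gather}
 1\leq B-A\leq1.02,\qquad0.1\leq C-B\leq0.9,\qquad r_{BC},\,r_{CB}\leq1,\label{tow1}\\
 a_{AB}(t)\geq1/100,\qquad a_{BA}(t)\leq q\,a_{AB}(t-\tau_{BA}(t)).\label{tow2}
\end{gather}
\end{lemma}

\begin{proof}
Let $r^*:=100^{1/(K-1)}\leq1.01$, so that $f(r^*)=1/100$, and write $h:=C-B$. We prescribe $h(0)=0.9$ and $B(0)-A(0)=r_0(1+\frac m{2\c})$, with a parameter $r_0\in[1,r^*]$. Then $r_{AB}(t)=r_0$ for $t\leq0$. Since $A<B<C$ at all times, the first identity in \eqref{doppler} shows that
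\begin{equation}\label{farther}
 r_{CA}\geq r_{BA},\qquad r_{AC}\geq r_{AB}.
\end{equation}

In the first step we assume that $1\leq r_{AB}\leq r^*$ on $[0,t_1]$ for some $t_1\in[0,T]$, and prove that
\begin{equation}\label{boot}
 m/20<\dot B<m\qquad\mbox{on }[0,t_1].
\end{equation}
These inequalities hold for negative times. Suppose that they hold at all times before some $t_2\in[0,t_1]$. For $t\in[0,t_2]$ and $\sigma=t-\tau_{BA}(t)$, relation \eqref{radar} with $\eta=-1$ gives
\[
 r_{BA}(t)\geq e^{m/(10\c)}\,r_{AB}(\sigma),\qquad\mbox{where }r_{AB}(\sigma)\geq1 .
\]
As $K-1\geq K/2$, the second inequality in \eqref{tow2} follows. With \eqref{farther} we obtain $\mu a_{CA}\leq\mu a_{BA}\leq m/100$. Up to time $t_2$, the speeds of $B$ and $C$ are thus at most $2m\leq\c/100$, and $h\leq0.9$. Hence $r_{BC}$ and $r_{CB}$ differ from $h$ by at most $0.01$. In particular they are less than $1$, and \eqref{ABC} gives
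\[
 m(h-0.02)\leq\dot B\leq m(h+0.01),\qquad-\dot C\leq m(h+0.02).
\]
Therefore $\dot h\geq-m(2h+0.03)$, and on $[0,t_2]$ we have
\begin{equation}\label{hB}
 h\geq0.915e^{-2mt}-0.015\geq0.1,\qquad
 m\,(0.915e^{-2mt}-0.035)\leq\dot B\leq0.91m .
\end{equation}
In particular $0.08m\leq\dot B(t_2)\leq0.91m$. Since $\dot B$ is continuous on $[0,\infty)$, \eqref{boot} and all the estimates just derived extend to $[0,t_1]$.

In the second step we choose $r_0$. By \eqref{doppler}, the right derivative of $r_{AB}$ has the sign of $\dot B(t-\tau_{AB})-\dot A(t)$. Let $t_1$ be as above. If $r_{AB}(t_1)=1$, then $\dot A(t_1)\geq m$, and this derivative is negative by \eqref{boot}. If $r_{AB}(t_1)=r^*$, then $\dot A(t_1)\leq m/50$ by \eqref{farther}, and the derivative is positive. Thus $r_{AB}$ leaves $[1,r^*]$ as soon as it reaches an endpoint.

Let $S_-$ be the set of those $r_0$ for which there is $t\in[0,T]$ with $r_{AB}(t)<1$ and $r_{AB}<r^*$ on $[0,t]$. Let $S_+$ be the set of those for which there is $t\in[0,T]$ with $r_{AB}(t)>r^*$ and $r_{AB}>1$ on $[0,t]$. These sets are disjoint, and they are open in $[1,r^*]$ by Lemma \ref{lem:basic}(c). Moreover, $1\in S_-$ and $r^*\in S_+$. By connectedness, some $r_0$ belongs to neither of them. For this value, $r_{AB}$ does not reach an endpoint before time $T$, so the first step applies with $t_1=T$.

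Finally, $r_{AB}\leq B-A\leq(1+m/\c)\,r_{AB}$, which completes the proof of \eqref{tow1} and \eqref{tow2}. Integration of \eqref{hB} gives $B(T)-B(0)\geq0.36$, and hence $A(T)-A(0)\geq0.34$.
\end{proof}

Under the assumptions of part (ii), we choose $n:=\lceil20(N-1)\kappa^{-1}\ln\kappa\rceil$. Since $N\geq\kappa\geq10^5$, we have $2n\leq\eps N$ and
\[
 20\kappa^{-1}\ln\kappa\leq m\leq21\kappa^{-1}\ln\kappa\leq1/200,\qquad\mu q\leq1/\kappa\leq m/100 .
\]
As also $K\geq\kappa$, Lemma \ref{lem:tow} applies. The function $A$ is nondecreasing, and $d_x(0)\leq2$. With $x_*:=A(0)$ we conclude that $x_\infty-x_*\geq1/3\geq d_x(0)/6$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:Sharp}

Here $\beta=1/\c$, and $\gamma_1,\gamma_2,\gamma_3$ denote positive absolute constants. It suffices to find a solution and a time $T>0$ with $d_x(0),d_x(T)\in(0,2]$ and
\begin{equation}\label{goal}
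 \bar x(T)-\bar x(0)\geq4\gamma\min\{\kappa,1\}.
\end{equation}
Indeed, $x(T+\cdot)$ is again a solution with an admissible initial datum, and it has the same limit $x_\infty$. One of the two solutions then satisfies the claim. We use two examples.

In the first one $N=3$, with two agents at $A$ and one at $B>A$. Let $h:=B-A$ and $h(0)=0.1$, and let $\dot A=0.05$, $\dot B=-0.1$ for $t<0$. For $t>0$ we have $\dot A=\frac12a_{AB}$ and $\dot B=-a_{BA}$, and
\[
 r_{AB}=\frac h{1-v_B/\c},\qquad r_{BA}=\frac h{1-v_A/\c},
\]
where $v_B$ and $v_A$ are the mean speeds of $B$ and $A$ over the respective delay intervals. As long as all speeds are at most $1/5$, both distances are at most $1/8$. Hence the speeds never exceed $1/8$, and both distances lie in $[h,\frac87h]$, where $f(r)=r$. On $[0,0.1]$ this gives $h\geq0.08$, $v_B\geq0.08$ and $v_A\leq0.06$. Consequently,
\[
 3\dot{\bar x}=r_{AB}-r_{BA}\geq h\,(v_B-v_A)/\c\geq0.0016\,\beta ,
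\]
and so
\begin{equation}\label{ex1}
 \bar x(0.1)-\bar x(0)\geq\gamma_1\beta .
\end{equation}

For the second example, let $K\geq500$ and $\c\geq100$. We take $N=201$ and $n=100$, so that $m=1/2$ and $\mu=m/100$. Lemma \ref{lem:tow} applies, with $T=2$ and $q=e^{-\kappa/40}$, and \eqref{ABC} gives
\[
 \frac{201}{200}\,\dot{\bar x}=\frac{a_{AB}-a_{BA}}{400}+\frac{a_{AC}-a_{CA}}{400}+\frac{a_{BC}-a_{CB}}4 .
\]
By Lemma \ref{lem:basic}(a) and \eqref{tow1}, on $[0,2]$ we have $|r_{ij}-r_{ji}|\leq5\beta$ for every pair, and $r_{AC},r_{CA}\geq1.08$. The function $f$ is $1$-Lipschitz on $[0,1]$ and on $[1.08,\infty)$. Hence the last two numerators are at most $5\beta$ in absolute value.

For the first numerator, let $\sigma(t):=t-\tau_{BA}(t)$. Then $\sigma(0)\geq-2\beta$, and $\dot\sigma\geq1-2\beta$ by \eqref{doppler}. Since $a_{AB}\leq1$,
\[
 \int_0^2a_{AB}(\sigma(t))\,\d t\leq\int_0^2a_{AB}(\sigma(t))\,\dot\sigma(t)\,\d t+4\beta\leq\int_0^2a_{AB}\,\d t+6\beta .
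\]
Together with \eqref{tow2}, this yields $\int_0^2(a_{AB}-a_{BA})\,\d t\geq(1-q)/50-6\beta$. As $1-q\geq\min\{\kappa,1\}/50$, we arrive at
\begin{equation}\label{ex2}
 \bar x(2)-\bar x(0)\geq\gamma_2\min\{\kappa,1\}-\gamma_3\beta .
\end{equation}

Put $L:=\max\{500,2\gamma_3/\gamma_2\}$. If $\min\{\kappa,1\}\leq L\beta$, then \eqref{ex1} gives \eqref{goal} with $4\gamma=\gamma_1/L$. Otherwise $K>L$ and $\c>L$, and \eqref{ex2} gives \eqref{goal} with $4\gamma=\gamma_2/2$. The smaller of these two values of $\gamma$ works in all cases. \qed

\end{document}
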